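# Learning History-Dependent Commitments in Stochastic Stackelberg Games: Regularization, Public Randomness and a Cubic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many transition samples are needed to learn a globally $\varepsilon$-optimal commitment in a finite, discounted, general-sum stochastic Stackelberg game when the leader may use the whole history of play. Rewards are known, actions are observed, and transitions are sampled from a simulator. For $S$ states, fixed action sets and a fixed discount factor, we determine the answer up to logarithmic factors. Against a follower with entropy regularization $\lambda\in(0,1]$, it is $S/(\lambda^2\varepsilon^2)$, attained by a polynomial-time algorithm. Against an unregularized follower whose response is only required to be $\varepsilon$-optimal, it is $(S/\varepsilon^2)\min\{S,1+1/\varepsilon\}$, which is of order $S/\varepsilon^3$ for large state spaces. Rolling a public $k$-sided die at every stage replaces $1/\varepsilon$ inside the minimum by $1/(k\varepsilon)$.

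## I. Introduction

A defender who schedules patrols, or an agency that sets testing rules, wants the policy that works best once the other party has adapted to it. Stochastic Stackelberg games model this situation. Das et al. [1] analyze a two time-scale policy gradient method for general-sum games of this kind. With exact gradients, and under regularity and boundedness assumptions, they prove convergence to a stationary point of the leader's objective. They confine the leader to Markov stationary policies, which can lose value [2], and they regularize the follower's objective by entropy. We ask whether an unrestricted, globally optimal commitment can be learned when the transition law is unknown, at what cost, and what the regularization changes.

With a simulator, Markov decision processes [3] and zero-sum games [4] can be learned from a number of samples that is linear in the number $S$ of states and quadratic in $1/\varepsilon$. Less is known about general-sum commitment. Zhong et al. [5] treat myopic followers. Chen et al. [6] learn Markov commitments from the actions of a logit follower whose reward is unknown. Bai et al. [7] let the leader choose a decision process for the follower. Closest to our setting, Gan et al. [8] learn history-dependent commitments against a farsighted agent to whom the principal can send random signals. Both [7] and [8] use episodic access, which is weaker than a simulator, and rely on reward-free exploration, whose cost is quadratic in $S$ [9]. For known games, the roles of memory and correlation in computing commitments are studied in [10], [11].

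In this paper, we determine the minimax sample complexity of history-dependent commitment with known rewards, observed actions and a simulator. For fixed action sets and discount factor, and up to logarithmic factors, the rates are as follows.

| Follower | Public randomness per stage | Samples |
|---|---|---|
| Regularized, $0<\lambda\le1$ | none | $S/(\lambda^2\varepsilon^2)$ |
| Unregularized, $\varepsilon$-best response | none | $(S/\varepsilon^2)\min\{S,1+1/\varepsilon\}$ |
| Unregularized, $\varepsilon$-best response | $k$-sided die | $(S/\varepsilon^2)\min\{S,1+1/(k\varepsilon)\}$ |

The first row concerns the model of [1]. It gives global optimality among all leader policies, in polynomial time, with too few samples to estimate the transition kernel when $S$ is large. The second row shows that, without regularization, no algorithm is both linear in $S$ and quadratic in $1/\varepsilon$. The third row shows that each public random bit halves the cost in the range $1/S\le k\varepsilon\le1$. Our upper bounds are polynomial in the horizon and linear in the number of action pairs. We do not claim that these two dependences are optimal.

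The cubic rate has a simple source. The leader motivates the follower by promising rewards at some of the next states. Without a public lottery these promises are indivisible, so choosing them is a knapsack problem whose weights are unknown transition probabilities. About $1/\varepsilon$ of the weights matter. With regularization, the leader's payoff is smooth in the total promise. We show that an optimal choice then departs from a simple Lagrangian rule by only $O(\sqrt p/\lambda)$ at a state of probability $p$. This keeps the total estimation error independent of the number of states.

Several ingredients are classical. Dynamic programming over sets of values goes back to [12] and is used algorithmically in [8], [13]. Passing a multiplier to the continuation game follows [14], and quadratic supports for nonconvex problems follow [15]. We use the Shapley–Folkman lemma [16] in the manner of [17], and a form of Assouad's method [18] for the lower bounds.

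Section II defines the game and the learning problem. Section III gives the algorithm for a regularized follower, and Section IV establishes its two main properties. Sections V and VI prove the upper and lower bounds with and without regularization. The appendix contains two lemmas used in the lower bounds.

## II. Problem Formulation

*a) Game definition:* The states are $1,\dots,S$. The leader has $A\ge2$ actions and the follower has $B\ge2$. The transition kernel is $P(s'|s,a,b)$, the rewards are $R_1(s,a,b),R_2(s,a,b)\in[0,1]$, and the initial distribution is $\rho$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$.

At each stage the state is announced and a fair $k$-sided die is rolled in public. The players then act simultaneously, and both actions are revealed. The case $k=1$ is the game of [1].

*b) Policies and Value Functions:* A policy maps the public history to a distribution over the player's own actions. The players randomize independently. For a leader policy $\pi$ and a follower policy $\nu$, let

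$$V_i(\pi,\nu)=\frac1H\,\mathbb E\sum_{t\ge0}\gamma^tR_i(s_t,a_t,b_t)\in[0,1].$$

For $\lambda\ge0$ the follower maximizes

$$V_2^\lambda(\pi,\nu)=V_2(\pi,\nu)-\frac\lambda H\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{KL}(\nu_t\,\|\,\text{uniform}),$$

where $\nu_t$ is his mixed action at stage $t$. Up to scaling and an additive constant, this is the objective in [1]. Write $W(\pi)=\max_\nu V_2^\lambda(\pi,\nu)$.

Whenever $\lambda>0$ we take $k=1$ and put $\tau=\lambda/H$. The follower then faces a regularized decision process whose states are histories. His best response is the logit policy given by the soft Bellman equation [19].

A *plan* is a leader policy from a given initial state. Its *pair* $(v,w)\in[0,1]^2$ consists of the leader's value under the best response and the follower's optimal value. Suppose a plan at $s$ first plays the mixed action $x$. Let $(v_{ab},w_{ab})$ be the expected pair of its continuation after $(a,b)$. Then

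$$U_b=\sum_ax_a\Big(\frac{R_1(s,a,b)}H+\gamma v_{ab}\Big),\qquad Q_b=\sum_ax_a\Big(\frac{R_2(s,a,b)}H+\gamma w_{ab}\Big),$$

$$y_b=\frac{e^{Q_b/\tau}}{\sum_{b'}e^{Q_{b'}/\tau}},\qquad v=\sum_by_bU_b,\qquad w=\tau\log\Big(\frac1B\sum_be^{Q_b/\tau}\Big).\tag{1}$$

*c) Stackelberg Equilibrium:* For $\lambda>0$, a leader policy is *$\varepsilon$-optimal* if its value under the follower's exact best response is within $\varepsilon$ of the supremum over all leader policies.

For $\lambda=0$, let $V^\star$ be the supremum of $V_1(\pi,\nu)$ over all $(\pi,\nu)$ in which $\nu$ is a best response to $\pi$. We call $(\pi,\nu)$ an *$\varepsilon$-Stackelberg equilibrium* if

$$V_1(\pi,\nu)\ge V^\star-\varepsilon,\qquad W(\pi)-V_2(\pi,\nu)\le\varepsilon.\tag{2}$$

Some relaxation is needed here, since finitely many samples cannot identify exact best responses [7].

*d) Learning problem:* The learner knows everything except $P$. It may adaptively query triples $(s,a,b)$, and each query returns an independent draw from $P(\cdot|s,a,b)$. Its sample complexity is the maximum number of queries it makes.

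Below, $C$ and $c_0$ are positive absolute constants. The notation $\tilde O$ hides logarithmic factors in $S,A,B,H,1/\varepsilon,1/\delta$ and, when $\lambda>0$, in $1/\lambda$.

## III. Proposed Algorithm

Let $\lambda\in(0,1]$ and $\varepsilon,\delta\in(0,1)$. Let $T$ be the least positive integer with $(1+T/\tau)\gamma^T\le\varepsilon/4$, so that $T=O(H\log(H/(\lambda\varepsilon)))$. Set

$$\eta=\frac{\varepsilon}{1000T},\qquad D=\frac{12T}\tau,\qquad\beta=\frac1{12T}.$$

In the *$r$-stage game*, all rewards after the first $r$ stages are zero. We record the follower's value as $u=Dw$, so pairs lie in $\mathcal B=[0,1]\times[0,D]$. With $Q_b$ also multiplied by $D$, (1) defines a map

$$(v,u)=F_s\big(x,(c_{ab})\big),\qquad c_{ab}=(v_{ab},u_{ab})\in\mathcal B,$$

in which $y_b\propto e^{\beta Q_b}$ and $u=\beta^{-1}\log(B^{-1}\sum_be^{\beta Q_b})$.

*a) The selection procedure:* The input is a confidence level $\delta'$, sample access to a distribution $p$ on the states, and nonempty sets $K_1,\dots,K_S\subset\mathcal B$. Each set has at most $(1+1/\eta)(1+D/\eta)$ points.

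A *selection* $f$ chooses a point $f(j)=(v_j(f),u_j(f))\in K_j$ for each $j$. Its mean is $m(f)=(\bar v(f),\bar u(f))=\sum_jp_jf(j)$. For a slope $\theta\in\mathbb R$, the *deficit* of $f$ at $j$ is

$$g_{\theta,j}(f)=\max_{(v,u)\in K_j}(v+\theta u)-\big(v_j(f)+\theta u_j(f)\big).$$

Let $\Theta=\{i\eta/D: i\in\mathbb Z,\ |i|\le\lceil D/\eta^2\rceil\}$. For each $\theta\in\Theta$, fix a selection $f_\theta$ whose $\theta$-deficits are all zero. Comparing the optimality conditions at two slopes shows that $u_j(f_\theta)$ is nondecreasing in $\theta$. Put $N=\lceil CD^2\eta^{-2}\log(SD/(\eta\delta'))\rceil$.

1. Draw $N$ samples, with empirical distribution $\hat p$. The *heavy* states are $I=\{j:\hat p_j\ge\eta\}$. The other states form the *light* set $J$.

2. For consecutive slopes $\theta<\theta'$ in $\Theta$, transform $f_\theta$ into $f_{\theta'}$ on $J$, one state at a time. Move the current state $j$ through the points of $K_j$ with intermediate $u$-coordinate, in increasing order of $u$. Put every selection encountered in a list $\mathcal F_J$.

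3. For each $\theta\in\Theta$ and each integer $z\in[0,D\eta^{-3/2}]$, minimize $\sum_{j\in I}\hat p_jg_{\theta,j}(f)$ over selections on $I$, subject to

$$g_{\theta,j}(f)\le75D\sqrt{\hat p_j}\quad(j\in I),\qquad\sum_{j\in I}\big\lfloor\eta^{-3/2}\hat p_ju_j(f)\big\rfloor=z.\tag{3}$$

   When this problem is feasible, put one minimizer in a list $\mathcal F_I$.

4. Draw $N$ new samples. Return the list $\mathcal F=\mathcal F_I\times\mathcal F_J$, together with the empirical mean $\hat m(f)$ of each $f\in\mathcal F$ on these new samples.

The size of $\mathcal F$ is polynomial in $S$, $D$ and $1/\eta$. Step 3 is a multiple-choice knapsack problem with polynomially bounded integer weights, so dynamic programming solves it in polynomial time.

*b) The backward recursion:* The algorithm builds libraries $\Lambda_r(s)$ of plans. Each plan carries a *label* in $\mathcal B$, which estimates its pair in the $r$-stage game. The library $\Lambda_0(s)$ contains one arbitrary plan, labelled $(0,0)$. For $r=1,\dots,T$ and each state $s$, do the following.

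1. For every $(a,b)$, run the selection procedure on new samples from $p=P(\cdot|s,a,b)$. Take $K_j$ to be the labels in $\Lambda_{r-1}(j)$, and take $\delta'=\delta/(TSAB)$.

2. Let $x$ range over an $(\eta/D)$-net, in the $\ell_1$ norm, of the leader's mixed actions. Let each $f_{ab}$ range over the list returned for $(a,b)$. Form the plan that plays $x$ and, after $(a,b)$ and next state $j$, continues with the plan labelled $f_{ab}(j)$. Give it the label $F_s(x,(\hat m(f_{ab})))$.

3. Partition $\mathcal B$ into squares of side $\eta$. Keep one plan from each square that contains a label. These plans form $\Lambda_r(s)$.

At initial state $s$, the output policy uses the plan in $\Lambda_T(s)$ whose label has the largest first coordinate.

## IV. Properties of the Logit Response and the Selection Procedure

We first record the sensitivity of (1).

**Lemma 1:** Suppose that in (1) every $U_b\in[0,1]$ changes by at most $d_1$ and every $Q_b$ changes by at most $d_2$. Then $w$ changes by at most $d_2$, and $v$ by at most $d_1+d_2/\tau$. In the rescaled units, the last bound reads $d_1+\beta d_2$. Moreover, the leader's values from any plan in the original game and in the $T$-stage game differ by at most $\varepsilon/4$.

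*Proof:* The gradient of $w$ with respect to $Q$ is the probability vector $y$. Along a direction $\dot Q$,

$$\|\dot y\|_1=\tau^{-1}\sum_by_b\Big|\dot Q_b-\sum_{b'}y_{b'}\dot Q_{b'}\Big|\le\|\dot Q\|_\infty/\tau.$$

This proves the first claims. By induction on $r$, the pairs of a plan in the original and $r$-stage games differ by at most $\gamma^r$ in $w$ and by at most $(1+r/\tau)\gamma^r$ in $v$. ∎

The libraries need not approximate every attainable pair. They only need the following weaker property.

**Definition 1:** Let $|\mu|\le1$, $\kappa\in[1,2]$ and $e\ge0$. A point $(v',u')\in\mathcal B$ *$(\mu,\kappa,e)$-dominates* a point $(v,u)\in\mathcal B$ if

$$v'+\mu(u'-u)-\kappa(u'-u)^2\ge v-e.$$

**Lemma 2:** Let $e\le1$.

1. Domination implies $|u'-u|\le2$.
2. If the dominating point moves within $\mathcal B$ by at most $d\le1$ in each coordinate, domination holds with $e+12d$ in place of $e$.
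3. If $c_j'$ $(\mu,\kappa,e)$-dominates $c_j$ for every $j$, then $\sum_jp_jc_j'$ $(\mu,\kappa,e)$-dominates $\sum_jp_jc_j$.

*Proof:* Part 1 follows from $(u'-u)^2\le2+|u'-u|$. In part 2, the left side of the definition changes by at most $2d+2(4d+d^2)$. Part 3 is Jensen's inequality. ∎

The next result shows that domination survives one stage of logit play, with a small change in the slope and the curvature.

**Proposition 1:** Let $|\mu|\le1-\beta$, $1\le\kappa\le2-12\beta$ and $e\le1$. Let $(v,u)=F_s(x,(c_{ab}))$, with associated values $U_b$, and set

$$\mu_b=\mu+\beta(U_b-v).$$

If $c'_{ab}$ $(\mu_b,\kappa+12\beta,e)$-dominates $c_{ab}$ for all $a,b$, then $F_s(x,(c'_{ab}))$ $(\mu,\kappa,e)$-dominates $(v,u)$.

*Proof:* Primes denote quantities computed from $(c'_{ab})$. Put $\kappa'=\kappa+12\beta$, $\Delta=u'-u$, and

$$\Delta_b=Q_b'-Q_b=\gamma\sum_ax_a(u'_{ab}-u_{ab}).$$

By Lemma 2, $|\Delta_b|\le2$. Averaging the hypotheses over $a$ and using Jensen's inequality gives

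$$U_b'-U_b\ge-e-\mu_b\Delta_b+\kappa'\Delta_b^2.$$

Let $\bar\Delta=\sum_by_b'\Delta_b$ and $\sigma^2=\sum_by_b'\Delta_b^2\le4$. Since $v'-v=\sum_by_b'(U_b'-U_b)+\sum_by_b'(U_b-v)$, we obtain

$$v'-v\ge-e+\kappa'\sigma^2-\mu\bar\Delta+\sum_by_b'(U_b-v)(1-\beta\Delta_b).\tag{4}$$

The logit formula gives $y_b'e^{-\beta\Delta_b}=y_be^{-\beta\Delta}$. Therefore

$$\sum_by_b'e^{-\beta\Delta_b}(U_b-v)=0,\qquad\sum_by_b'e^{-\beta\Delta_b}=e^{-\beta\Delta}.$$

Recall that $0\le e^{-t}-1+t\le t^2$ for $|t|\le1$. By the first identity, the last sum in (4) is at least $-\beta^2\sigma^2$. By the second identity,

$$1-\beta\Delta\le e^{-\beta\Delta}\le1-\beta\bar\Delta+\beta^2\sigma^2,$$

while Jensen's inequality gives $\Delta\le\bar\Delta$. Hence $|\Delta-\bar\Delta|\le\beta\sigma^2$ and $|\Delta|\le(1+2\beta)\sigma$. Substituting in (4),

$$v'-v+\mu\Delta-\kappa\Delta^2\ge-e+\sigma^2\big(\kappa'-\beta^2-\beta-\kappa(1+2\beta)^2\big).$$

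The coefficient of $\sigma^2$ is at least $\beta(3-9\beta)\ge0$. ∎

We now turn to the main statistical step. Say that $K_j$ has *short gaps* if consecutive values of its $u$-coordinate differ by at most $3$. No convexity is assumed.

**Proposition 2:** Suppose that every $K_j$ has short gaps. With probability at least $1-\delta'$, the selection procedure has both of the following properties.

1. $\|\hat m(f)-m(f)\|_\infty\le\eta$ for all $f\in\mathcal F$.
2. Whenever the mean of some selection $(\mu,\kappa,e)$-dominates a point $c\in\mathcal B$, with $e\le1/2$, there is $f\in\mathcal F$ such that $\hat m(f)$ $(\mu,\kappa,e+320\eta)$-dominates $c$.

*Proof:* The second batch is independent of $\mathcal F$. Part 1 therefore follows from Hoeffding's inequality and a union bound.

For the first batch, let $\ell=\log(4S/\delta')$. With probability at least $1-\delta'/2$, Bernstein's inequality gives $|\hat p_j-p_j|\le\sqrt{2p_j\ell/N}+\ell/N$ for all $j$. This implies

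$$|\sqrt{\hat p_j}-\sqrt{p_j}|\le3\sqrt{\ell/N}\le\eta/(3D).$$

Consequently,

$$p_j\le2\eta\quad(j\in J),\qquad p_j\le2\hat p_j,\quad|p_j-\hat p_j|\le\frac\eta D\sqrt{\hat p_j}\quad(j\in I).\tag{5}$$

We prove part 2 deterministically on these events. Let $u_c$ be the second coordinate of $c$. Let $f^\circ$ maximize

$$\Psi(f)=\bar v(f)+\mu(\bar u(f)-u_c)-\kappa(\bar u(f)-u_c)^2$$

over all selections. Its mean $(\mu,\kappa,e)$-dominates $c$, so $|\bar u(f^\circ)-u_c|\le2$. Hence the slope $\mu^\circ=\mu-2\kappa(\bar u(f^\circ)-u_c)$ satisfies $|\mu^\circ|\le9$. For every selection $f$,

$$\Psi(f)-\Psi(f^\circ)=(\bar v+\mu^\circ\bar u)(f)-(\bar v+\mu^\circ\bar u)(f^\circ)-\kappa\big(\bar u(f)-\bar u(f^\circ)\big)^2.\tag{6}$$

*Step 1: The maximizer has small deficits.* We claim that, whenever $p_j>0$,

$$g_{\mu^\circ,j}(f^\circ)\le51D\sqrt{p_j}.\tag{7}$$

Replace $f^\circ(j)$ by another point of $K_j$, with displacement $(d_v,d_u)$. Optimality and (6) give

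$$d_v+\mu^\circ d_u\le2p_jd_u^2.\tag{8}$$

There are three cases.

- If $p_jD^2\le1$, then (8) bounds the deficit by $2p_jD^2\le2D\sqrt{p_j}$.
- If $p_jD^2>1$ and $|\mu^\circ|\le50\sqrt{p_j}$, the deficit is at most $1+|\mu^\circ|D\le51D\sqrt{p_j}$.
- Suppose $p_jD^2>1$ and $|\mu^\circ|>50\sqrt{p_j}$. By symmetry, take $\mu^\circ>0$. If some point had $d_u\ge2/\mu^\circ$, short gaps would provide a point with $2/\mu^\circ\le d_u\le2/\mu^\circ+3\le29/\mu^\circ$. Then (8) would give $1\le1682\,p_j/(\mu^\circ)^2<1$. Thus every point has $\mu^\circ d_u<2$, and the deficit is at most $3\le3D\sqrt{p_j}$.

This proves (7).

*Step 2: Heavy states.* Subscripts $I$ and $J$ on $\bar v,\bar u$ denote partial sums. Choose $\theta\in\Theta$ within $\eta/D$ of $\mu^\circ$. Deficits at these two slopes differ by at most $\eta$. By (5), (7) and $\eta\le D\sqrt{\hat p_j}$, the restriction of $f^\circ$ to $I$ satisfies (3) for some $z$.

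Let $f'\in\mathcal F_I$ be the minimizer stored for $(\theta,z)$. At each $j\in I$, both $f'$ and $f^\circ$ have $\theta$-deficits in $[0,75D\sqrt{\hat p_j}]$. Replacing $\hat p$ by $p$ therefore changes the difference of their objectives by at most

$$\sum_{j\in I}\frac\eta D\sqrt{\hat p_j}\cdot75D\sqrt{\hat p_j}\le75\eta.$$

Returning to the slope $\mu^\circ$ costs at most another $2\eta$. Hence

$$(\bar v_I+\mu^\circ\bar u_I)(f')\ge(\bar v_I+\mu^\circ\bar u_I)(f^\circ)-77\eta.\tag{9}$$

The two selections have the same $z$, and $|I|\le1/\eta$. By (5) and the Cauchy–Schwarz inequality,

$$|\bar u_I(f')-\bar u_I(f^\circ)|\le|I|\eta^{3/2}+\eta\sum_{j\in I}\sqrt{\hat p_j}\le2\sqrt\eta.\tag{10}$$

*Step 3: Light states.* For a selection $f''$ on $J$, write $d_v=\bar v_J(f'')-\bar v_J(f^\circ)$ and $d_u=\bar u_J(f'')-\bar u_J(f^\circ)$. We find $f''\in\mathcal F_J$ with

$$d_v\ge-5\eta,\qquad|d_u|\le6\eta.\tag{11}$$

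Suppose first that $\bar u_J(f^\circ)$ lies between $\bar u_J(f_\theta)$ and $\bar u_J(f_{\theta'})$ for consecutive slopes $\theta<\theta'$. Along the chain that joins these selections, $\bar u_J$ increases in steps of at most $3\cdot2\eta$. We can therefore choose $f''$ on the chain with $|d_u|\le6\eta$ and $\theta d_u\le0$.

The $\theta$-deficits of $f_\theta$ and $f_{\theta'}$ are at most $\eta$. The selection $f''$ agrees with one of these at every state except possibly one. At that state, its value of $\theta u$ lies between theirs, so its deficit is at most $1+\eta\le2$. That state has probability at most $2\eta$. Hence $\sum_{j\in J}p_jg_{\theta,j}(f'')\le5\eta$. This implies $d_v+\theta d_u\ge-5\eta$, and (11) follows.

Suppose instead that $\bar u_J(f^\circ)>\bar u_J(f_\theta)$ for the largest slope $\theta\ge1/\eta$. Take $f''=f_\theta$. Then $d_u<0$, $d_v+\theta d_u\ge0$ and $d_v\le1$. Thus $d_v\ge0$ and $|d_u|\le\eta$. The case of the smallest slope is symmetric.

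*Step 4: Combination.* Let $f=(f',f'')\in\mathcal F$. By (6) and (9)–(11),

$$\Psi(f^\circ)-\Psi(f)\le77\eta+5\eta+54\eta+2(2\sqrt\eta+6\eta)^2\le300\eta.$$

So $m(f)$ $(\mu,\kappa,e+300\eta)$-dominates $c$, and $e+300\eta\le1$. Part 1 and Lemma 2 complete the proof. ∎

## V. Sample Complexity with a Regularized Follower

**Theorem 1:** Let $\lambda\in(0,1]$, $k=1$ and $\varepsilon,\delta\in(0,1)$.

1. With probability at least $1-\delta$, the algorithm of Section III returns a policy that is $\varepsilon$-optimal among all history-dependent policies, from every initial state. It uses
$$\tilde O\Big(\frac{SAB\,H^7}{\lambda^2\varepsilon^2}\Big)$$
samples. For fixed $A$ and $B$, its running time is polynomial in $S,H,1/\lambda,1/\varepsilon$ and $\log(1/\delta)$, counting arithmetic, rounding and elementary functions as unit operations.

2. Let $S\ge16$ and $\varepsilon\le10^{-3}$. Any algorithm that returns an $\varepsilon$-optimal policy with probability at least $2/3$ in every game with parameters $S,A,B,\gamma$ needs at least $c_0SH^2/(\lambda^2\varepsilon^2)$ samples.

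*Proof of part 1:* Put $\kappa_r=2-12\beta r\in[1,2]$ and $e_r=400r\eta\le1/2$. We prove three statements by induction on $r$, for every state $s$.

- (i) Each label in $\Lambda_r(s)$ is within $2r\eta$ in $v$, and within $r\eta$ in $u$, of the $r$-stage pair of its plan.
- (ii) For every attainable $r$-stage pair $c$ and every $|\mu|\le1-r\beta$, some label in $\Lambda_r(s)$ $(\mu,\kappa_r,e_r)$-dominates $c$.
- (iii) The labels in $\Lambda_r(s)$ have short gaps.

All three hold for $r=0$. Assume them for $r-1$. The samples at level $r$ are new, so Proposition 2 applies conditionally on the earlier levels. We work on the event that all calls succeed, which has probability at least $1-\delta$.

For (i), each estimate $\hat m(f_{ab})$ differs from the true expected continuation pair by at most $(2r-1)\eta$ in $v$ and $r\eta$ in $u$. Now apply Lemma 1 and $\beta r\le1$.

For (ii), write $c=F_s(x,(c_{ab}))$ with $c_{ab}=\sum_jP(j|s,a,b)c_{abj}$, where each $c_{abj}$ is an attainable $(r-1)$-stage pair. Define $\mu_b$ as in Proposition 1. Then $|\mu_b|\le1-(r-1)\beta$, so some label at $j$ $(\mu_b,\kappa_{r-1},e_{r-1})$-dominates $c_{abj}$. By Lemma 2, the mean of these labels dominates $c_{ab}$ with the same parameters.

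Proposition 2 gives a listed $f_{ab}$ whose estimate $(\mu_b,\kappa_{r-1},e_{r-1}+320\eta)$-dominates $c_{ab}$. By Proposition 1, the point $F_s(x,(\hat m(f_{ab})))$ then $(\mu,\kappa_r,e_{r-1}+320\eta)$-dominates $c$. Rounding $x$ to the net moves this point by at most $2\eta$ in each coordinate, by Lemma 1. Pruning moves it by at most $\eta$ more. By Lemma 2, these changes cost at most $36\eta$, which proves (ii).

For (iii), the attainable values of $u$ form an interval, because they are a continuous image of a finite product of simplices. By (i), every label has its $u$-coordinate within $1$ of this interval. By (ii) with $\mu=0$, every point of the interval is within $\sqrt{3/2}$ of the $u$-coordinate of some label. If two consecutive coordinates differed by more than $3$, their midpoint would lie in the interval and contradict this.

Now take $r=T$ and $\mu=0$. By (i) and (ii), the output is within $402T\eta\le\varepsilon/2$ of optimal in the $T$-stage game. By Lemma 1, it is $\varepsilon$-optimal in the original game.

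The number of samples is $2N\,TSAB=\tilde O(SAB\,T^5/(\tau^2\varepsilon^2))$, as claimed. For fixed $A$ and $B$, the net and the product of the $AB$ lists have polynomial size, which gives the running time.

*Proof of part 2:* Use $L=S-3$ entry states, with zero rewards and a uniform initial distribution. Add three absorbing states: *good*, *bad* and *out*, with reward vectors $(1,1)$, $(1,0)$ and $(0,1/2)$.

Give each leader action a sign, using both signs. Divide the follower's actions into an *enter* group and a *leave* group whose sizes differ by at most one. Leaving leads to *out*. If the follower enters at state $i$ and the leader's action has sign $\varsigma$, the next state is *good* with probability $(1+\xi z_i\varsigma)/2$ and *bad* otherwise. Here $z\in\{\pm1\}^L$ is unknown and $\xi=400\tau\varepsilon/\gamma<1$.

Let $\zeta_i\in[-1,1]$ be the leader's expected sign at $i$. By (1), her value from $i$ is $\gamma\,\phi(t_0+200\varepsilon z_i\zeta_i)$, where $\phi$ is the logistic function and $|t_0|\le\log2$. Since $\phi'\ge1/10$ on $[-2,2]$, her loss is at least

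$$10\varepsilon\Big(1-\frac1L\sum_iz_i\zeta_i\Big).$$

An $\varepsilon$-optimal policy therefore has $L^{-1}\sum_iz_i\zeta_i\ge0.9$. By Lemma 4 in the appendix, finding one requires at least $L/(32\xi^2)$ samples. ∎

**Remark 1:** Against a stationary leader, the follower's best response is the stationary logit policy used in [1]. The output of Theorem 1 is therefore also within $\varepsilon$ of, or better than, the global optimum of the regularized problem considered there. The output is history-dependent. It only needs to remember the stage and the current library entry.

## VI. Sample Complexity with an Unregularized Follower

Now let $\lambda=0$. The smoothness used in Proposition 1 is no longer available, so we approximate all attainable values. In this section, selections take values in $[0,1]^3$, and distances are measured in the maximum norm.

We use the Shapley–Folkman lemma [16]. For $Z_1,\dots,Z_n\subset\mathbb R^3$, every point of $\sum_i\operatorname{conv}Z_i$ can be written as $\sum_iz_i$, where $z_i\in\operatorname{conv}Z_i$ for all $i$ and $z_i\in Z_i$ for all but at most three indices.

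**Lemma 3:** Let $0<\eta\le1/2$ and $\alpha\ge\eta$. Let $K_1,\dots,K_S\subset[0,1]^3$ be nonempty, each with at most $(1+1/\eta)^3$ points. Suppose every point of $\operatorname{conv}K_j$ is within $\alpha$ of $K_j$. Then there is a family $\mathcal F$ of selections with

$$\log|\mathcal F|\le C\min\{S,\alpha/\eta\}\log(S/\eta)$$

and the following property. For every distribution $p$ and every selection $f^\circ$, some $f\in\mathcal F$ satisfies $\|m(f)-m(f^\circ)\|_\infty\le11\eta$.

*Proof:* If $S\le\alpha/\eta$, take all selections. Otherwise put $\vartheta=\eta/\alpha$.

For each $\theta$ in an $\eta$-net of the $\ell_1$ unit sphere, take a selection that maximizes $\langle\theta,\cdot\rangle$ in every $K_j$. Call this family $\mathcal G_0$. Next, form all convex combinations of four members of $\mathcal G_0$ with weights that are multiples of $1/\lceil1/\eta\rceil$. At each $j$, round the result to a nearest point of $K_j$. This gives a family $\mathcal G\supset\mathcal G_0$ of size polynomial in $1/\eta$.

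A member of $\mathcal F$ is specified as follows. Choose at most $1/\vartheta$ states and assign arbitrary points to them. Divide the remaining states, in their natural order, into at most $1+1/\vartheta$ consecutive blocks. On each block, use one member of $\mathcal G$. Counting these choices gives the bound on $|\mathcal F|$.

Given $p$ and $f^\circ$, keep $f^\circ$ on the states with $p_j>\vartheta$. Let $J$ be the set of remaining states, and write $m_J$ for the partial mean over $J$. Divide $J$ greedily into blocks of mass less than $2\vartheta$, all but the last having mass at least $\vartheta$.

For every $\varphi$ with $\|\varphi\|_1=1$, the nearest net direction gives $f\in\mathcal G_0$ with $\langle\varphi,m_J(f)\rangle\ge\langle\varphi,m_J(f^\circ)\rangle-\eta$. By separation, $m_J(f^\circ)$ is within $\eta$ of the convex hull of $\{m_J(f):f\in\mathcal G_0\}$. By Carathéodory's theorem, four members of $\mathcal G_0$ suffice to represent the nearby point.

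Apply the Shapley–Folkman lemma to the partial means of these four selections over the blocks. It represents the same point using a single selection on every block except at most three, where convex combinations remain. Rounding their weights costs at most $4\eta$ in total. Rounding to the sets $K_j$ costs at most $3\cdot2\vartheta\alpha=6\eta$. The total error is at most $11\eta$. ∎

**Theorem 2:** Let $\lambda=0$, $k\ge1$ and $\varepsilon,\delta\in(0,1)$.

1. An $\varepsilon$-Stackelberg equilibrium can be learned with probability at least $1-\delta$ from
$$\tilde O\Big(\frac{SAB\,H^3}{\varepsilon^2}\min\Big\{S,\,1+\frac H{k\varepsilon}\Big\}\Big)$$
samples.

2. Let $S\ge16$ and $\varepsilon\le10^{-3}$. Any algorithm that returns an $\varepsilon$-Stackelberg equilibrium with probability at least $2/3$ in every game with parameters $S,A,B,\gamma,k$ needs at least
$$c_0\,\frac S{\varepsilon^2}\min\Big\{S,\,1+\frac1{k\varepsilon}\Big\}$$
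samples.

*Proof of part 1:* Redefine $T$ as the least integer with $\gamma^T\le\varepsilon/8$. Put $\eta=\varepsilon/(104T)$ and $\alpha=4/k+\eta$.

A plan now specifies policies for both players. We track its triple $(V_1,V_2,W)$. Fix the first roll of the die. Suppose the players then use mixed actions $x,y$, and the expected continuation triples are $c_{ab}$. The resulting triple is

$$V_i=\sum_{a,b}x_ay_b\Big(\frac{R_i(s,a,b)}H+\gamma c_{ab,i}\Big),\qquad W=\max_b\sum_ax_a\Big(\frac{R_2(s,a,b)}H+\gamma c_{ab,3}\Big).\tag{12}$$

This map is $1$-Lipschitz in $(c_{ab})$. The triple before the roll is the average of $k$ such triples.

We build libraries backward, starting from the label $(0,0,0)$. At level $r$, apply Lemma 3 to the labels from level $r-1$. For every $(s,a,b)$, use new samples to estimate all means in $\mathcal F$ to accuracy $\eta$. By Hoeffding's inequality, $C\eta^{-2}\log(|\mathcal F|SABT/\delta)$ samples per triple and level suffice for all estimates to succeed with probability at least $1-\delta$.

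Use (12) to form all labelled plans from mixed actions $x,y$ and selections in $\mathcal F$. Form all $k$-tuples of these plans, one plan for each roll, and label each tuple by the average. Keep one tuple from each occupied cube of side $\eta$.

The retained labels satisfy the hypothesis of Lemma 3 at the next level. Indeed, a point of their convex hull is a convex combination of four of the labels produced by (12). Rounding the weights to multiples of $1/k$ moves it by at most $4/k$, and pruning adds at most $\eta$.

By induction, each label at level $r$ is within $r\eta$ of the $r$-stage triple of its plan. Also, every attainable $r$-stage triple is within $13r\eta$ of a label. Each level contributes $11\eta$ from Lemma 3, $\eta$ from estimation and $\eta$ from pruning. Truncation changes a triple by at most $\gamma^T$. Thus, at level $T$, both errors relative to the original game are at most $\varepsilon/4$.

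At each initial state, maximize the label of $V_1$ among plans whose labels satisfy $W-V_2\le\varepsilon/2$. Every plan in which the follower responds exactly optimally is within $\varepsilon/4$ of such a label. The selected plan therefore has true follower regret at most $\varepsilon$, and leader value within $\varepsilon/2$ of the optimum from that state. Averaging over $\rho$ gives (2). The sample bound follows from $\alpha/\eta=1+416T/(k\varepsilon)$.

*Proof of part 2:* We first obtain the bound $c_0S/\varepsilon^2$. Use the game from Theorem 1, part 2, with every follower action entering and with $\xi=40\varepsilon$. Give *good* the rewards $(1,0)$ and *bad* the rewards $(0,0)$. The leader's loss is $\gamma\xi(1-L^{-1}\sum_iz_i\zeta_i)/2$, where $\zeta_i$ is now also averaged over the die. Lemma 4 gives the bound.

For the remaining term, put $\xi=2640\varepsilon$. Let $m$ be the largest even integer not exceeding $\min\{S/4,1/(2k\xi)\}$. If $m=0$, then $1/(k\varepsilon)$ is bounded by an absolute constant, and the first bound suffices. Assume $m\ge2$, and put

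$$M=mk,\qquad w_0=\frac12-\frac1{2M}.$$

Note that $\xi\le1/(2M)$.

*The game.* There are $L=\lfloor S/2\rfloor$ entry states, with a uniform initial distribution. There are $m$ middle states $(j,\pm)$, for $1\le j\le m/2$. Rewards at entry and middle states are zero. Four absorbing states have reward vectors $(1,0)$, $(0,1)$, $(0,0)$ and $(0,\gamma w_0)$. Any remaining states are unreachable.

At entry state $i$, the follower's first action *enters* and all his other actions *leave*. The leader's first action *opens* and all her other actions *close*.

- Leaving leads to the absorbing state $(0,\gamma w_0)$.
- Entering while the leader closes leads to $(0,0)$.
- Entering while she opens leads to $(j,\pm)$ with probability $(1\pm\xi z_{ij})/m$. The signs $z_{ij}$ are unknown.

At a middle state, the follower's first action *concedes* and leads to $(1,0)$. If he does not concede, the next state is $(0,1)$ when the leader uses her first action, which *pays*, and $(0,0)$ otherwise. We measure all values in units of $\gamma^2$.

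*The benchmark.* The leader can open and then pay exactly at the less likely state of each pair $(j,\pm)$. Entering is then worth $(1-\xi)/2\ge w_0$ to the follower. It is a best response for him to enter and to concede wherever he is not paid. Hence

$$V^\star/\gamma^2\ge(1+\xi)/2.\tag{13}$$

*An inequality for arbitrary policies.* Fix an entry state and the first roll. Let $q$ be the probability of entering and $o$ the probability of opening. A *cell* $l$ consists of a middle state and a second roll. There are $M$ cells, with probabilities $p_l=(1\pm\xi z_{ij})/M$. Let $x_l$ and $y_l$ be the probabilities of paying and conceding in cell $l$.

The leader's value is $qo\sum_lp_ly_l$. The follower's value is $qo\sum_lp_lx_l(1-y_l)+(1-q)w_0$, and his optimal value is $\max\{w_0,o\sum_lp_lx_l\}$. His regret $\mathcal R$ therefore satisfies

$$\mathcal R\ge q\Big[\Big(w_0-\sum_lp_lx_l\Big)_++o\sum_lp_lx_ly_l\Big].\tag{14}$$

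Let $\bar y=M^{-1}\sum_ly_l$. We claim that

$$qo\,\bar y\le\tfrac12+32\mathcal R.\tag{15}$$

We may assume $qo\bar y>1/2$, so that $q,o>1/2$. We have $p_l\ge1/(2M)$ and

$$\sum_lp_lx_l\le\frac1M\sum_lx_l+\frac\xi2\le\frac1M\Big(\sum_lx_l+\frac14\Big).$$

Thus (14) and Lemma 5 in the appendix give

$$\mathcal R\ge\frac1{8M}\Big[\Big(\frac M2-\frac34-\sum_lx_l\Big)_++\sum_lx_ly_l\Big]\ge\frac{\bar y-1/2}{32}.$$

This proves (15).

*Recovery of the signs.* Let $\zeta_{ij}\in[-1,1]$ be the average, over both rolls, of $qo\,(y_{(j,+)}-y_{(j,-)})$ for play starting at $i$. It is determined by the output policies. Put

$$\Gamma=\frac2{Lm}\sum_{i,j}z_{ij}\zeta_{ij}.$$

Averaging (15) over entry states and first rolls yields

$$\frac{V_1}{\gamma^2}\le\frac12+32\,\frac{W-V_2}{\gamma^2}+\frac\xi2\,\Gamma.$$

For an $\varepsilon$-Stackelberg equilibrium, (2) and (13) now imply

$$\Gamma\ge1-\frac{66\varepsilon}{\gamma^2\xi}\ge0.9.$$

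By Lemma 4, the learner needs at least $Lm/(64\xi^2)\ge c_0S\varepsilon^{-2}\min\{S,1/(k\varepsilon)\}$ samples. Together with the first bound, this proves part 2. ∎

**Remark 2:** Fix $A$, $B$ and $\gamma$, and let $S\ge1/\varepsilon$. Theorem 2 gives $\tilde\Theta(S/\varepsilon^3)$ samples without public randomness, and $\tilde\Theta(S/\varepsilon^2)$ with $\lceil\log_2(1/\varepsilon)\rceil$ public bits per stage. In each case the learner competes with the optimum of the game it actually plays. Theorem 1 shows that a fixed $\lambda>0$ also gives the quadratic rate, with no public randomness. We make no running-time claim for the algorithm in Theorem 2.

## Appendix I: Two Lemmas for the Lower Bounds

**Lemma 4:** Consider games indexed by $z\in\{\pm1\}^d$ that differ only in their kernels. Suppose each transition law has $\chi^2$-divergence at most $\xi^2$ from a reference law that depends only on the queried triple. Suppose an algorithm makes at most $n$ queries and outputs $\zeta\in[-1,1]^d$. If, for every $z$, it achieves $d^{-1}\sum_iz_i\zeta_i\ge0.9$ with probability at least $2/3$, then $n\ge d/(32\xi^2)$.

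*Proof:* Draw $z$ uniformly. Let $Y$ be the transcript, including the algorithm's internal randomness. The chain rule and $\mathrm{KL}\le\chi^2$ give $I(z;Y)\le n\xi^2$. Since the signs are independent, $\sum_iI(z_i;Y)\le I(z;Y)$. Pinsker's inequality gives

$$\mathbb E[z_i\zeta_i]\le\mathbb E\big|\mathbb E[z_i\mid Y]\big|\le\sqrt{2I(z_i;Y)}.$$

Averaging over $i$,

$$\frac14\le\frac23(0.9)-\frac13\le\frac1d\sum_i\mathbb E[z_i\zeta_i]\le\sqrt{\frac{2n\xi^2}d}.\qquad∎$$

In all three constructions above, the laws that depend on $z$ have $\chi^2$-divergence exactly $\xi^2$ from the uniform law on their possible successor states.

**Lemma 5:** Let $M\ge2$ be even, let $x,y\in[0,1]^M$, and put $d=(M/2-3/4-\sum_lx_l)_+$. Then

$$\sum_ly_l-\frac M2\le4\Big(d+\sum_lx_ly_l\Big).$$

*Proof:* Order the indices so that $y$ is nondecreasing. Let $E=\{1,\dots,M/2-1\}$, $y_*=y_{M/2}$ and $h=\sum_{l\in E}(1-x_l)$. The last $M/2$ coordinates of $y$ sum to at most $M/2$. Hence

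$$\sum_ly_l-\frac M2\le y_*+\sum_{l\in E}y_l\le y_*(1+h)+\sum_{l\in E}x_ly_l.$$

By the definition of $d$, we have $\sum_{l\notin E}x_l\ge1/4+h-d$. Since $y_l\ge y_*$ outside $E$,

$$y_*\Big(\frac14+h\Big)\le d+\sum_{l\notin E}x_ly_l.$$

The claim follows from $1+h\le4(1/4+h)$. ∎
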